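\documentclass[final,3p]{elsarticle}
\usepackage{amssymb}
\usepackage{mathtools}
\usepackage{amsthm}
\usepackage{enumerate}
\usepackage{hyperref}
\biboptions{sort&compress}

\newcommand\R{\mathbb{R}}
\newcommand\CC{\mathbb{C}}
\renewcommand\d{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\sgn}{sgn}
\newcommand\sK{\mathsf{K}}
\newcommand\sS{\mathsf{S}}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}
\title{A Dubins-Type Theorem for Joint Path and Speed Planning in the Free Plane under Tangential and Normal Acceleration Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The path and speed of a vehicle in the obstacle-free plane are optimised together for minimum time, under separate constant limits on speed, tangential acceleration, braking and normal acceleration. It is proved that any two states are joined by some time-optimal motion made of at most 24 arcs, each a logarithmic spiral, a circular arc or a line segment. This bound depends on neither the limits nor the boundary data; it is not claimed to be sharp. When the endpoints are at least an explicit distance apart, seven arcs in a fixed order suffice, and the number seven cannot be lowered.
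\end{abstract}
\end{frontmatter}

\section{Introduction}
A standard kinematic vehicle model imposes four constant limits: $A$ on tangential acceleration, $B$ on braking, $C$ on normal acceleration, and $V$ on speed. Its fastest speed profile along a \emph{given} path is well understood. A general solution appears in \cite{consolini}, and Selvaratnam, Cantoni and Manzie \cite{scm} construct the profile explicitly when the curvature is strictly monotone. They propose using it to predict travel times in path-planning, and assembling longer paths from segments of monotone or constant curvature. A planner then needs to know which segments to use, and how many. These questions are addressed here for the obstacle-free plane, by optimising over all paths and all speed profiles at once. Logarithmic spirals, circles of radius $V^2/C$, and straight lines turn out to be enough, and no more than 24 such arcs are ever needed. If the endpoints are at least $26V^2(A^{-1}+B^{-1}+C^{-1})$ apart, then seven arcs suffice, and there are instances that require all seven. In every case, the joint problem reduces exactly to finitely many finite-dimensional ones.

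The prototype for such results is the theorem of Dubins \cite{dubins}: at constant speed, three circular or straight arcs suffice. It was extended to reversing cars in \cite{reedsshepp}, and derived from the maximum principle in \cite{sussmanntang,bcl}. Bounds on the number of arcs are also known for differential-drive and omni-directional robots \cite{balkcommason,balkcomomni}. Steered vehicles of variable speed are treated in \cite{wolek,scott}, the latter with a lateral acceleration limit. In all of these models, the speed is either constant or free to change instantaneously.

Much less is known when speed is a state with a bounded derivative. If only the norm of the acceleration vector is bounded, the dynamics are linear and the extremals are explicit \cite{carozza,johnson}. Linearity is lost when the limits rotate with the vehicle. For car-like robots with bounded acceleration and steering rate, the arc types are identified in \cite{benasher,benasher2}, but their sequence is found numerically. For the differential drive with bounded wheel accelerations, rest-to-rest optima were only recently shown to switch finitely often, and a uniform bound is left open \cite{ruiz}. Bounding the angular acceleration of the Dubins vehicle leads to chattering \cite{sussmann}. Under tangential and normal acceleration limits, planners restrict the path in advance: to splines \cite{lepetic}, to clothoids \cite{frego}, or to a pair of constant-acceleration primitives \cite{klancar}. The last are closest to the arcs obtained here, but they are optimised only within that family. No sufficient family with a bounded number of arcs appears to be known for the model of \cite{scm}.

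Two ideas in the proof are borrowed. Steering switches occur on a straight line, as in \cite{sussmanntang,bcl}, and surplus switches are excluded by the index of the second variation with respect to switching times, as in \cite{agrachev}. The difficulty is that speed and steering switches interact, and the count must be uniform in $A/C$ and $B/C$. It is overcome by exploiting the scaling symmetry of the model. Distance from the switching line controls the sign of the second variation (Lemma~\ref{lem:scale}), and an integral inequality forces straight segments between speed maxima that are separated by a reversal of heading (Lemma~\ref{lem:apex}).

\section{Preliminaries}
\subsection{Notation}
The plane is identified with $\CC$, with Euclidean inner product $\langle\cdot,\cdot\rangle$. For $q\in\R$, $q^\pm:=\max\{\pm q,0\}$. When an interval $[t_1,t_2]$ is understood, $[q]:=q(t_2)-q(t_1)$. The change in a quantity $q$ caused by a perturbation is written $\Delta q$. Statements about controls and derivatives hold almost everywhere.

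\subsection{Technical results}
The maximum principle is used in the following special case of \cite[Theorem 9.3.1]{vinter}.
\begin{proposition}\label{prop:pmp}
Let $F,g,c$ be smooth and $U$ compact. Suppose $(\xi,u)$ minimises $g(\xi(T))$ on a fixed interval $[0,T]$, subject to $\dot\xi=F(\xi,u)$, $u\in U$ and $c(\xi)\le0$, with $\xi(0)$ and some coordinates of $\xi(T)$ prescribed. Suppose $c(\xi)<0$ at both ends. Then there exist $\lambda_0\ge0$, a costate $q$ of bounded variation, and a measure $\mu\ge0$ supported where $c(\xi)=0$, not all zero, such that
$$\d q=-\partial_\xi\langle q,F\rangle\d t+\nabla c\,\d\mu,$$
$u(t)$ maximises $\langle q(t),F(\xi(t),\cdot)\rangle$ over $U$, and $q(T)=-\lambda_0\nabla g$ in the free coordinates.
\end{proposition}

\begin{proposition}\label{prop:ineq}
If $k>0$, $0\le\beta<\pi/2$ and $\ell:=\pi/2-\beta$, then
$$\int_0^\ell\big(e^{2k(\ell-s)}-e^{ks}\big)\sin(\beta+s)\d s\ge0 .$$
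\end{proposition}
\begin{proof}
The first factor is positive before $s^*:=2\ell/3$ and negative after it. By concavity, $\sin(\beta+s)/s$ is non-increasing on $(0,\ell]$. The integral is therefore at least $\sin(\beta+s^*)/s^*$ times
$$\int_0^\ell\big(e^{2k(\ell-s)}-e^{ks}\big)s\d s=\sum_{j\ge0}\frac{(2^j-j-1)k^j\ell^{j+2}}{(j+2)!},$$
and no term of the series is negative.
\end{proof}

\section{Problem formulation}
Fix $A,B,C,V>0$. A \emph{state} is a position and velocity $(p,z)\in\CC^2$ with $|z|\le V$.
\begin{definition}[Motion]
A \emph{motion} is a curve $p=x+iy:[0,T]\to\CC$ whose velocity $z=\dot p=ve^{i\theta}$ is Lipschitz, has speed $v\le V$, and satisfies
\begin{equation}\label{eq:dyn}
\dot v=a\in[-B,A],\qquad v\dot\theta=n\in[-C,C]
\end{equation}
wherever $v>0$.
\end{definition}
The signed curvature of the path is $\kappa=n/v^2$, so these are the limits imposed in \cite{scm}. Here the curvature may jump, and the heading $\theta$ is unconstrained at a stop.

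\begin{problem}[Time-optimal path and speed]\label{prob:main}
Given states $(p_0,z_0)$ and $(p_1,z_1)$, find a motion from the first to the second with minimum duration $T$.
\end{problem}

\begin{definition}[Arcs]
An \emph{arc} is a motion with $v>0$ except possibly at an end, on which $a\in\{-B,0,A\}$ and $n\in\{-C,0,C\}$ are constant, with $a=0$ only if $v=V$. It has type $\sS$ if $n=0$ and type $\sK$ otherwise, with the sign of $a$ as a superscript. An arc of type $\sS^0$ is a \emph{cruise}.
\end{definition}
Along any motion,
\begin{equation}\label{eq:arc}
\d\big(v^2e^{i\theta}\big)=(2a+in)\d p ,
\end{equation}
so arcs are available in closed form. At distance $s$ along an arc with initial speed $v_0$, the curvature is $n/(v_0^2+2as)$. Thus $\sK^\pm$ arcs are logarithmic spirals, which have strictly monotone curvature, and $\sK^0$ arcs lie on circles of radius $R:=V^2/C$.

\begin{lemma}\label{lem:compact}
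A sequence of motions with bounded durations and initial positions has a subsequence converging, together with its velocities, to a motion. If all its members follow one finite sequence of arc types, zero durations being allowed, then so does the limit. Problem~\ref{prob:main} always has a solution.
\end{lemma}
\begin{proof}
The velocities are uniformly bounded and uniformly Lipschitz, so the Arzel\`a--Ascoli theorem applies. Where the limiting speed is positive, the integrated form of \eqref{eq:dyn} passes to the limit, as do the equations of each arc. Finally, any two states can be joined by braking to rest, moving straight from rest to rest, and accelerating.
\end{proof}

\begin{remark}[Time reversal]\label{rem:reverse}
If $p$ is a motion, then $t\mapsto-p(T-t)$ is a motion with $A$ and $B$ exchanged. Statements about braking will be deduced in this way from those about accelerating.
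\end{remark}

\section{Structure of an optimal motion}
The two main results are as follows.
\begin{theorem}\label{thm:main}
For all $A,B,C,V>0$ and all boundary states, Problem~\ref{prob:main} has a solution that is a concatenation of at most $24$ arcs.
\end{theorem}
\begin{theorem}\label{thm:far}
Let $\Lambda:=V^2(A^{-1}+B^{-1}+C^{-1})$. If $|p_1-p_0|\ge26\Lambda$, then Problem~\ref{prob:main} has a solution of type
\begin{equation}\label{eq:word}
\sK^-\ \sK^+\ (\sK^0\text{ or }\sS^+)\ \sS^0\ (\sK^0\text{ or }\sS^-)\ \sK^-\ \sK^+ ,
\end{equation}
where arcs other than the cruise may be absent. The curved arcs before the cruise all turn the same way, as do those after it.
\end{theorem}
\begin{remark}[Scope]
Theorem~\ref{thm:main} cannot hold for \emph{every} solution, because a motion with $a\equiv A$ is time-optimal however it steers. It does extend to free or inequality-constrained boundary speeds and headings, because an optimal motion also solves Problem~\ref{prob:main} between its own end states.
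\end{remark}
Both theorems are proved first for a penalised problem, whose solutions never stop and have normal multipliers, and then transferred by a limit.

\subsection{A penalised problem}
Given $W>0$ and boundary data with $0<|z_0|,|z_1|<V$, consider
\begin{equation}\label{eq:pen}
\text{minimise } T+W|p(T)-p_1|^2\quad\text{subject to}\quad p(0)=p_0,\ z(0)=z_0,\ z(T)=z_1 .
\end{equation}
A solution exists by Lemma~\ref{lem:compact}, and is called a \emph{minimiser}. The trivial case $T=0$ is ignored. A minimiser is time-optimal between its own end states.

\begin{lemma}\label{lem:nostop}
Along a minimiser, $v>0$.
\end{lemma}
\begin{proof}
Suppose $v(t)=0$. For small $\delta>0$, let $t_1<t<t_2$ be the nearest times with $v=\delta$. Then $t_2-t_1\ge b\delta$, where $b:=A^{-1}+B^{-1}$. Put $q:=e^{-\pi/(bC)}$. Braking from $\delta$ to $q\delta$ and accelerating back takes time $(1-q)b\delta$, and permits any heading change up to $\int C/v\d t=\pi$. Substituting this manoeuvre on $[t_1,t_2]$ saves time at least $q(t_2-t_1)$, and moves $p(T)$ by at most $2\delta(t_2-t_1)$. For small $\delta$, the cost decreases.
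\end{proof}

\begin{lemma}\label{lem:pmp}
Every minimiser satisfies one of the following.
\begin{enumerate}[i)]
\item It has type $\sK^-\sK^+$, with one arc possibly absent, or $a\equiv A$, or $a\equiv-B$.
\item After a rotation and translation of the plane, there exist $h>0$, a measure $\mu\ge0$ supported on $\{v=V\}$, and a continuous function $\psi$ vanishing on $\{v=V\}$, such that
\begin{gather}
n=C\sgn y\ \text{ where } y\ne0,\label{eq:steer}\\
a=A\ \text{ where }\psi>0,\qquad a=-B\ \text{ where }\psi<0,\label{eq:throttle}\\
\d\psi=(h-2\dot x)\d t+\d\mu,\label{eq:psi}\\
A\psi^++B\psi^-+C|y|=v(h-\dot x).\label{eq:ham}
\end{gather}
\end{enumerate}
\end{lemma}
\begin{proof}
Use the state $(p,\rho,\theta)$ with $\rho:=\log v$, together with a clock, and multiply the dynamics by an extra control $\omega\in[\frac12,\frac32]$. The minimiser solves the resulting fixed-time problem with $\omega\equiv1$. Let $(\lambda,\psi,\sigma)$ be the costate of $(p,\rho,\theta)$ given by Proposition~\ref{prop:pmp}, so that $\lambda=-2\lambda_0W(p(T)-p_1)$. The controls maximise
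$$\omega\big(\langle\lambda,z\rangle+(a\psi+n\sigma)/v-\lambda_0\big),$$
and the bracket vanishes because $\omega$ is interior. Hence
$$A\psi^++B\psi^-+C|\sigma|=v(\lambda_0-\langle\lambda,z\rangle),\quad\dot\sigma=-\langle\lambda,iz\rangle,\quad\d\psi=(\lambda_0-2\langle\lambda,z\rangle)\d t+\d\mu .$$
If $\lambda_0=0$, then $\lambda,\psi,\sigma$ and $\mu$ all vanish, so take $\lambda_0=1$. If $v(t)=V$, then $\psi(t-)\ge0\ge\psi(t+)$, since otherwise \eqref{eq:throttle} would violate the speed limit. As $\psi$ can only jump upwards, it is continuous and vanishes at $t$.

Suppose $\lambda=0$. Then $\sigma$ is constant and $\psi$ is strictly increasing. If $\sigma\ne0$, the type is $\sK^-\sK^+$. If $\sigma=0$, then $\psi$ never vanishes, and $a$ is constant.

Suppose $\lambda\ne0$. Rotate so that $\lambda=1/h>0$, and multiply $\psi,\sigma,\mu$ by $h$. Then $\dot\sigma=\dot y$, and a translation gives $\sigma=y$.
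\end{proof}
Conditions \eqref{eq:steer}--\eqref{eq:ham} are preserved by the reversal in Remark~\ref{rem:reverse}, with $\psi$ replaced by $-\psi(T-t)$.

\subsection{Steering}
Consider any motion with $v>0$ that satisfies \eqref{eq:steer}. Differentiation gives
\begin{equation}\label{eq:E}
\dot E=-\frac{2aC|y|}{v^3},\qquad\text{where }E:=\cos\theta+\frac{C|y|}{v^2}.
\end{equation}
In particular, $|\dot E|\le2|a|(E+1)/v$. By Gronwall's inequality, either $E>-1$ throughout, or $y\equiv0$ and $\cos\theta\equiv-1$. The second case is called a \emph{backward run}. For a minimiser it falls under case i) of Lemma~\ref{lem:pmp}, because \eqref{eq:ham} then keeps $\psi$ from vanishing. A minimiser that satisfies case ii) and is not a backward run is called \emph{regular}.

Exclude backward runs. An \emph{apex} is a time at which $\cos\theta=-1$. There $y\ne0$, so $\theta$ is strictly monotone nearby, and the apexes are finite in number. They divide $[0,T]$ into closed intervals called \emph{passes}. Within a pass, take $\theta\in[-\pi,\pi]$ continuous, and put $\vartheta:=\theta\sgn y$.

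\begin{lemma}\label{lem:pass}
In each pass, the set $Z:=\{y=0\}$ is empty, a point, or an interval on which $\theta=0$. Off $Z$,
\begin{equation}\label{eq:fold}
\dot\vartheta=C/v,\qquad \tfrac{\d}{\d t}|y|=v\sin\vartheta .
\end{equation}
If $Z\ne\emptyset$, then $\vartheta<0$ before $Z$ and $\vartheta>0$ after it. In all cases, $\vartheta$ is non-decreasing on the pass.
\end{lemma}
\begin{proof}
Equations \eqref{eq:fold} follow from \eqref{eq:steer}. If $y\ne0$ and $\vartheta\ge0$ at some time, they show that $|y|$ increases for the rest of the pass. If $y\ne0$ and $\vartheta\le0$, then $|y|$ has been decreasing since the pass began. Thus $y$ cannot be non-zero between two zeros, and $\vartheta$ has the stated signs. If $Z$ has positive length, then $\sin\theta=0$ on it, and it contains no apex.
\end{proof}
Hence $n$ is piecewise constant, and its switches occur only at ends of the sets $Z$. An interval of positive length on which $y=0$ is called \emph{straight}. Note that $E=1$ on straight intervals, and $E\le1$ at every zero of $y$.

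\subsection{Speed}
Fix a regular minimiser. The function $G:=C|y|+V^2\cos\theta-hV$ vanishes on $\{v=V\}$ by \eqref{eq:ham}, and
\begin{equation}\label{eq:G}
\dot G=-C\,\frac{V^2-v^2}{v}\,\sin\vartheta .
\end{equation}

\begin{lemma}\label{lem:finite}
The set $\{v=V\}$ has finitely many components. There is a finite set $\mathcal F$ such that every zero of $\psi$ in $\{v<V\}\setminus\mathcal F$ is isolated.
\end{lemma}
\begin{proof}
Split each pass into at most three intervals according to the sign of $\vartheta$. It suffices to show that $\{v=V\}$ is connected in each. Where $\vartheta\ne0$, this follows from \eqref{eq:G}. If $v=V$ somewhere on a straight interval, then $h=V$ by \eqref{eq:ham}, and $\psi\ne0$ at all points of that interval with $v<V$. The speed therefore cannot leave $V$ and return within it.

Let $\mathcal F$ be the set of times at which $y\ne0$ and $a_*:=C\tan\vartheta$ equals $A$ or $-B$. It is finite by Lemma~\ref{lem:pass}. On $\{v<V\}$ the function $\psi$ is $C^1$, so only a zero $t\notin\mathcal F$ with $\dot\psi(t)=0$ needs attention. There $\dot x=h/2$ and $C|y|=hv/2$. Near $t$, it follows that $y\ne0$, $\cos\theta>0$, and
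$$\ddot\psi=-2(a-a_*)\cos\theta .$$
If $a_*(t)\notin[-B,A]$, then $\psi$ is strictly convex or strictly concave near $t$, and the zero is isolated.

Suppose instead that $-B<a_*(t)<A$. Near $t$, the Lipschitz function
$$\Phi:=\tfrac12\dot\psi^2+2(A\psi^++B\psi^--a_*\psi)\cos\theta$$
dominates a positive multiple of $|\psi|$, and $\dot\Phi=O(|\psi|)$. Gronwall's inequality gives $\psi\equiv0$, and so $a=a_*$, near $t$. Regard $w:=v^2$ as a function of $\vartheta$ there. Then
$$a=\frac{Cw'}{2w},\qquad C\d p=we^{\pm i\vartheta}\d\vartheta,\qquad C\d t=\sqrt w\d\vartheta .$$
Choose a smooth $\chi\not\equiv0$, real and compactly supported in this range, with $\int\chi e^{i\vartheta}\d\vartheta=0$. For small $\varepsilon>0$, both $w\pm\varepsilon\chi$ define motions with unchanged end states. One of them is faster, because the square root is strictly concave. This is a contradiction.
\end{proof}

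Until the end of the proof of Lemma~\ref{lem:count}, where the assumption is removed, suppose that $a$ is piecewise constant. By Lemma~\ref{lem:finite}, the minimiser is then a finite concatenation of arcs.

A \emph{phase} is a maximal closed interval with $a\equiv A$ or $a\equiv-B$. A \emph{valley} is a time at which a braking phase gives way to an accelerating one. A \emph{peak} is the point, or the closed interval at speed $V$, that separates an accelerating phase from the next braking phase. These two phases are the \emph{ascent} and \emph{descent} of the peak, and together with it they form a \emph{hill}. Outside the hills there can only be an initial braking phase and a final accelerating phase, called the \emph{outer} phases.

The function $\psi$ vanishes on peaks and at valleys. By \eqref{eq:throttle}--\eqref{eq:ham},
\begin{equation}\label{eq:signs}
v(h-2\dot x)=2C|y|-hv\quad\text{there, and this quantity is }\begin{cases}\le0&\text{on peaks,}\\ \ge0&\text{at valleys.}\end{cases}
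\end{equation}
Thus $y\ne0$ at valleys. Also $\cos\theta>0$ on peaks, so each peak lies in a single pass.

\begin{lemma}\label{lem:apex}
If an ascent contains an apex, then it contains a straight interval after its last apex. If a descent contains an apex, then it contains a straight interval before its first apex. All zeros of $y$ in a hill lie in the pass of its peak.
\end{lemma}
\begin{proof}
Let $t_0$ be the last apex of an ascent ending at $t_2$, and suppose $[t_0,t_2]$ contains no straight interval. By Lemma~\ref{lem:pass}, $\phi:=|\theta|$ decreases at rate $C/v$ from $\pi$ to some $\beta$, reached at $t_1\le t_2$, and then increases at rate $C/v$ to some $\gamma\in[\beta,\pi/2)$. Write $v_j,y_j$ for the values at $t_j$, and put $k:=A/C$ and $\ell:=\pi/2-\beta$. Then $v=v_1e^{-k(\phi-\beta)}$ before $t_1$, and $v=v_1e^{k(\phi-\beta)}$ after it.

At $t_0$, equations \eqref{eq:ham} and \eqref{eq:fold} give
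$$hv_0\ge C|y_0|-v_0^2=C|y_1|+\int_\beta^\pi v_1^2e^{-2k(\phi-\beta)}\sin\phi\d\phi-v_0^2 .$$
The part of the integral over $[\pi/2,\pi]$ exceeds $v_0^2$, and $v_0\le v_1e^{-2k\ell}$. Hence
$$h>\frac{C|y_1|}{v_1}+v_1\int_0^\ell e^{2k(\ell-s)}\sin(\beta+s)\d s .$$
At $t_2$, where $\psi=0$, the same equations give
$$hv_2=C|y_2|+v_2^2\cos\gamma=C|y_1|+\int_\beta^{\pi/2}\min\{v_1e^{k(\phi-\beta)},v_2\}^2\sin\phi\d\phi .$$
Since $\min\{q,v_2\}^2\le qv_2$ for $q\ge0$,
$$h\le\frac{C|y_1|}{v_1}+v_1\int_0^\ell e^{ks}\sin(\beta+s)\d s .$$
This contradicts Proposition~\ref{prop:ineq}, so the straight interval exists.

On that interval $E=1$. By \eqref{eq:E}, $E>1$ on the part of the ascent up to $t_0$, so $y$ has no zero there. Descents are handled by time reversal.
\end{proof}

\begin{lemma}\label{lem:central}
The set of times at which $z=h$ is connected.
\end{lemma}
\begin{proof}
Suppose $z=h$ at $t_1<t_2$. By \eqref{eq:ham}, $y=\psi=0$ at both times, and $\dot x\le h$ throughout. By \eqref{eq:psi}, $[x]>0$. A straight run at speed $h$ joins the same two states in time $[x]/h$. Optimality forces $\dot x\equiv h$ on $[t_1,t_2]$, whence $y\equiv0$ and $z\equiv h$.
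\end{proof}

\begin{definition}\label{def:unstable}
A hill is \emph{central} if $z=h$ somewhere on its peak. A \emph{foot} of an ascent or descent is a time in that phase, lying in the pass of the peak, that is either a valley or an interior point of a straight subinterval of the phase. The phase is \emph{unstable} if $|y|$ is smaller at some foot than at the end where the phase meets the peak.
\end{definition}

\begin{lemma}\label{lem:hills}
\begin{enumerate}[i)]
\item At most one hill is central. Each hill has at most one unstable phase, and a central hill has none.
\item A hill containing a straight interval is central or has an unstable phase.
\item If two consecutive hills are not central, then one of the two phases between their peaks is unstable.
\end{enumerate}
\end{lemma}
\begin{proof}
i) Uniqueness follows from Lemma~\ref{lem:central}. By Lemma~\ref{lem:pass}, an unstable ascent forces $\vartheta>0$ on the whole peak, and an unstable descent forces $\vartheta<0$. A central peak has a point with $\vartheta=0$.

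ii) By Lemma~\ref{lem:apex}, the interval belongs to the set $Z$ of the pass of the peak. If $Z$ meets the peak, then $\theta=y=\psi=0$ there, and $z=h$ by \eqref{eq:ham}. Otherwise $y\ne0$ on the peak, and the phase containing the interval is unstable.

iii) If either phase contains an apex, it contains a straight interval by Lemma~\ref{lem:apex}, and is unstable by the proof of ii). Otherwise both phases lie in one pass. At the valley between them, $y\ne0$. If $\vartheta\ge0$ there, then $|y|$ increases strictly along the ascent. If $\vartheta<0$, then $|y|$ decreases strictly along the descent.
\end{proof}

\subsection{Second variation}
Introduce a new time $\tau$ by $\d\tau=\d t/v$. Then $\rho=\log v$ and $\theta$ are piecewise linear in $\tau$, with slopes $a$ and $n$. Conversely, any continuous piecewise linear pair with slopes in $[-B,A]\times[-C,C]$ and $\rho\le\log V$ defines a motion. Let
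\begin{equation}\label{eq:I}
I:=\int(h-\dot x)\d t=\int f(\rho,\theta)\d\tau,\qquad f:=he^\rho-e^{2\rho}\cos\theta .
\end{equation}
Since $\lambda=1/h$, a perturbation that keeps $p(0),z(0),z(T)$ changes the cost in \eqref{eq:pen} by exactly
\begin{equation}\label{eq:cost}
\Delta I/h+W|\Delta p(T)|^2 .
\end{equation}

The perturbations below add small constants to $\rho$ or $\theta$ on certain intervals. Suppose the added constant jumps by $\eta$ at a corner where the slope changes from $u_-$ to $u_+$. Continuity is restored by extending one edge and shortening the other, which moves the corner by $\eta/(u_--u_+)$. The repaired graph differs from the discontinuous one by a triangle of signed area $\eta^2/(2(u_+-u_-))$. Up to third-order terms, the repair therefore adds
\begin{equation}\label{eq:corner}
\frac{\eta^2}{2(u_+-u_-)}\,\partial f
\end{equation}
to $I$, where $\partial f$ is $f_\rho=v(h-2\dot x)$ or $f_\theta=v^2\sin\theta$ at the corner, as appropriate. Its effect on $p(T)$ is of second order.

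\begin{lemma}[Rotations]\label{lem:rotate}
Let a motion with $v>0$ satisfy \eqref{eq:steer}, and not be a backward run. Suppose $a$ is a non-zero constant on an open interval containing $r+2$ switches of $n$, where $r\ge1$. Then there are perturbations of $\theta$ supported inside that interval, indexed by small $\varphi\in\R^r$, that preserve $T$ and satisfy
$$\Delta I=-\Delta x(T)\le-c_0|\varphi|^2,\qquad\Delta p(T)=iL\varphi+O(|\varphi|^2),$$
for some $c_0>0$ and linear $L:\R^r\to\R$.
\end{lemma}
\begin{proof}
By time reversal, assume $a>0$. After the first component of $\{y=0\}$ in the interval, $-1<E<1$ by \eqref{eq:E}, so all later zeros of $y$ are transversal crossings. Let $t_0<\dots<t_r$ be the last $r+1$ switches, and let $b_j$ be the value of $v^2|\sin\theta|$ at $t_j$. Then $y\ne0$ between these times, and $b_j>0$ for $j\ge1$. On $[t_{j-1},t_j]$ one has $[y]=0$, and the imaginary part of \eqref{eq:arc} gives $C[x]=-(b_{j-1}+b_j)$.

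Add $\varphi_j$ to $\theta$ on $[t_{j-1},t_j]$, and set $\varphi_0=\varphi_{r+1}=0$. This piece changes $p(T)$ by $i\varphi_j[x]$ to first order, and changes $I$ by $\varphi_j^2[x]/2$ to second order. By \eqref{eq:corner}, the corner at $t_j$ adds $b_j(\varphi_{j+1}-\varphi_j)^2/(4C)$; this also covers the end of a straight interval, where $b_j=0$. In total,
$$\Delta I=-\frac1{4C}\sum_{j=0}^rb_j(\varphi_j+\varphi_{j+1})^2+O(|\varphi|^3).$$
The sum vanishes only if $\varphi_r,\dots,\varphi_1$ vanish in turn.
\end{proof}

\begin{lemma}[Scalings]\label{lem:scale}
If a regular minimiser has $u\ge1$ unstable phases, then there are perturbations of the velocity near those phases, indexed by small $\varepsilon\in\R^u$, with
$$\Delta I\le-c_0|\varepsilon|^2,\qquad\Delta p(T)=M\varepsilon+O(|\varepsilon|^2),$$
for some $c_0>0$ and linear $M:\R^u\to\CC$.
\end{lemma}
\begin{proof}
Consider an unstable ascent, with foot $t_1$ and end $t_2$ such that $|y_1|<|y_2|$, where subscripts denote values at these times. Add a constant $\varepsilon$ to $\rho$ on $[t_1,t_2]$. All contributions to $\Delta I$ are stated up to third-order terms. Since $f_\rho\d\tau=\d\psi$ and $f_{\rho\rho}\d\tau=2\d\psi-h\d t$, the interval itself contributes
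\begin{equation}\label{eq:bulk}
\varepsilon[\psi]+\frac{\varepsilon^2}2\Big(2[\psi]-\frac{h(v_2-v_1)}A\Big).
\end{equation}

At $t_2$, cut $\rho$ off at its former peak value if $\varepsilon>0$. If $\varepsilon<0$, prolong the ascent until it meets the old graph. Either repair respects the speed limit, and the change in slope has size at least $A$. By \eqref{eq:signs} and \eqref{eq:corner}, the contribution is at most $\varepsilon^2(hv_2-2C|y_2|)/(2A)$.

Suppose $t_1$ is a valley, so that $[\psi]=0$. Let $\varepsilon'$ be the constant added just before $t_1$, which may be zero. The corner contributes $(2C|y_1|-hv_1)/2\ge0$ times
$$\frac{(\varepsilon-\varepsilon')^2}{A+B}\le\frac{\varepsilon^2}A+\frac{\varepsilon'^2}B .$$
Charge the first term to this ascent, and the second to the preceding descent.

Suppose instead that $t_1$ is interior to a straight interval. Close the gap by lengthening or shortening the straight edge. This contributes
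$$\frac1A\int_{\rho_1}^{\rho_1+\varepsilon}f(\rho,0)\d\rho=\frac{\varepsilon v_1(h-v_1)}A+\frac{\varepsilon^2v_1(h-2v_1)}{2A},$$
while $[\psi]=-v_1(h-v_1)/A$ by \eqref{eq:ham}, and $y_1=0$.

In both cases, the terms charged to the ascent add up to at most
$$-\frac CA\big(|y_2|-|y_1|\big)\varepsilon^2 .$$
Unstable descents are treated by time reversal. No peak is altered from both sides, by Lemma~\ref{lem:hills}, so the estimates can be summed. The expansion of $\Delta p(T)$ holds because the corner repairs affect $p(T)$ only at second order.
\end{proof}

\subsection{Counting the arcs}
\begin{lemma}\label{lem:count}
A regular minimiser consists of at most $24$ arcs, and has at most four hills.
\end{lemma}
\begin{proof}
Let there be $m$ hills, $u$ unstable phases, and $c\in\{0,1\}$ central hills. Apply Lemma~\ref{lem:rotate} to the interior of each outer phase containing more than two switches of $n$, and let $r$ be the total number of rotation parameters obtained. The claim is that
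\begin{equation}\label{eq:budget}
u+r+c\le2 .
\end{equation}
The rotations and scalings have disjoint supports. Together they give perturbations indexed by $\delta\in\R^{u+r}$, with $\Delta I\le-c_0|\delta|^2$ and $\Delta p(T)=N\delta+O(|\delta|^2)$ for a linear map $N$ into $\CC$.

If $u+r\ge3$, a small non-zero $\delta\in\ker N$ makes \eqref{eq:cost} negative. If $u+r=2$ and $c=1$, choose a small $\delta\ne0$ with $N\delta$ real and non-positive. The central peak is untouched by the perturbation. At a time on it with $z=h$, insert a run of length $|N\delta|$ at constant velocity $h$. This leaves $I$ unchanged and makes $\Delta p(T)=O(|\delta|^2)$, so \eqref{eq:cost} is again negative. Thus \eqref{eq:budget} holds.

A central hill belongs to at most two consecutive pairs of hills. Lemma~\ref{lem:hills}~iii) therefore gives $m-1\le u+2c\le3$. The control $a$ switches at most twice at each peak, and once at each of at most $m+1$ valleys. By Lemmas~\ref{lem:pass} and \ref{lem:apex}, the zeros of $y$ in a hill form a connected set. So $n$ switches at most once in the hill, or twice if it contains a straight interval. The latter occurs for at most $u+c$ hills, by Lemma~\ref{lem:hills}~ii). Inside the outer phases, $n$ switches at most $4+r$ times. The total number of switching times is at most
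$$(3m+1)+(m+u+c)+(4+r)\le4m+7\le23 .$$

It remains to remove the assumption that $a$ is piecewise constant. By Lemma~\ref{lem:finite}, the set $\{v<V\}\setminus\mathcal F$ has finitely many components, and $a$ is piecewise constant on each compact subinterval of a component. The restriction of the motion to such a subinterval is a regular minimiser of \eqref{eq:pen}, with its own boundary velocities and a translated $p_1$. It therefore has at most 23 switches. Hence so does each component, and $a$ is piecewise constant on $[0,T]$.
\end{proof}

Minimisers with constant $a$ may steer arbitrarily, so a suitable representative has to be selected.
\begin{lemma}\label{lem:constant}
A motion with $v>0$, and with $a\equiv A$ or $a\equiv-B$, can be replaced by at most five arcs without changing its duration or end states.
\end{lemma}
\begin{proof}
Keep the initial state and the function $v$ fixed. Let $\bar p$ and $\bar\theta\in\R$ be the final position and heading. By compactness, there is a largest $t^*$ such that $(\bar p,\bar\theta)$ is reached by a control $n$ equal to $C$ on $[0,t^*]$. If this control is identically $C$ or identically $-C$ afterwards, there is nothing to prove. Otherwise $|\bar\theta-\theta(t^*)|<\int_{t^*}^TC/v\d t$. For $t$ slightly above $t^*$, replace $n$ by $C$ on $[t^*,t]$, and restore $\theta(T)=\bar\theta$ by a convex combination of $n$ with $C$ or $-C$ on $[t,T]$. The resulting endpoint tends to $\bar p$ as $t\downarrow t^*$.

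Now minimise $|p(T)-\bar p|^2$ over all controls with $n=C$ on $[0,t]$ and $\theta(T)=\bar\theta$. The minimum is positive, and tends to zero as $t\downarrow t^*$. Apply Proposition~\ref{prop:pmp} on $[t,T]$. If $\lambda_0=0$, the costate $\sigma$ of $\theta$ is a non-zero constant, so $n$ is constant. Otherwise $\lambda\ne0$, and \eqref{eq:steer} holds in coordinates in which the cost changes by $-|\lambda|\Delta x(T)+|\Delta p(T)|^2$, taking $\lambda_0=1$. If $n$ switched four or more times in $(t,T)$, then Lemma~\ref{lem:rotate} with a small non-zero $\varphi\in\ker L$ would lower the cost. There are thus at most four arcs after $t$. Let $t\downarrow t^*$ and apply Lemma~\ref{lem:compact}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take a solution of Problem~\ref{prob:main}, with duration $T^\star$. Where necessary, extend it at its ends by straight arcs of duration at most $1/W$, so that both end speeds lie in $(0,V)$. Use the end states of the extension as data for \eqref{eq:pen}. The minimum cost is at most $T^\star+2/W$. By Lemmas~\ref{lem:pmp}, \ref{lem:count} and \ref{lem:constant}, some minimiser has at most 24 arcs. As $W\to\infty$, its end states tend to those of Problem~\ref{prob:main}. Along a subsequence the arc types are fixed, and Lemma~\ref{lem:compact} yields a limit with at most 24 arcs and duration at most $T^\star$.
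\end{proof}

\subsection{Distant endpoints}
A long cruise can absorb a change of position at little cost. The part of a motion that follows a cruise is called its \emph{tail}.
\begin{lemma}\label{lem:absorb}
Let a solution of Problem~\ref{prob:main} contain a cruise of length $D$ with $\theta=0$, and take $h=V$ in \eqref{eq:I}. Suppose that replacing the tail by another motion with the same end velocities changes $I$ by $\Delta I$, and the endpoint by $d_x+id_y$, where $d_x<D-2R$. Then
\begin{equation}\label{eq:absorb}
-\Delta I\le\frac{d_y^2}{2(D-d_x-2R)} .
\end{equation}
\end{lemma}
\begin{proof}
Replace the cruise by a motion of type $\sK^0\sS^0\sK^0$ that turns through $\alpha\in[0,\pi/2)$ and back, and advances by $D-d_x$ along the real axis. Its lateral displacement is continuous in $\alpha$, is zero at $\alpha=0$, and has size at least $(D-d_x-2R)\tan\alpha$. It can therefore be made equal to $-d_y$. Its contribution to $I$, integrated over arc-length $s$, is
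$$\int(1-\cos\theta)\d s\le|d_y|\tan\frac\alpha2\le\frac{d_y^2}{2(D-d_x-2R)} .$$
After both replacements the end states are the original ones. The total change in $I$ is then $V\Delta T\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:far}]
It suffices to establish the claimed form for the minimisers in the proof of Theorem~\ref{thm:main}, when $W$ is large. Accelerating and braking phases have length at most $V^2/(2A)$ and $V^2/(2B)$, respectively. Case i) of Lemma~\ref{lem:pmp} is therefore too short, and the minimiser is regular. By Lemma~\ref{lem:count}, it has at most five phases of each kind, and at most four peaks. On a peak, $\vartheta$ is monotone and $|\vartheta|<\pi/2$, so the curved part has length at most $\pi R$. The arcs other than cruises thus have total length at most $4\pi\Lambda$. On a cruise, $y=\psi=\theta=0$, so $z=h=V$ by \eqref{eq:ham}. By Lemma~\ref{lem:central} there is exactly one cruise, and its length $D$ exceeds $13\Lambda$. By time reversal, only its tail needs to be examined.

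\emph{Step 1: no later peak lies in the pass of the cruise.} Suppose the next peak does, and let $[t_1,t_2]$ be its ascent. Since $y\ne0$ at the valley $t_1$, one has $\vartheta>0$ on the ascent, and $|y|$ increases. By \eqref{eq:G}, $G(t_2)<0$. The peak is therefore a single point with $v<V$. Add $\varepsilon$ to $\rho$ on the ascent, and move both corners as in \eqref{eq:corner}. By \eqref{eq:signs} and \eqref{eq:bulk}, up to $O(\varepsilon^3)$,
$$\Delta I=\frac{\varepsilon^2}2\Big(-V[t]+\frac{AV[t]-2C[\,|y|\,]}{A+B}\Big)\le-\frac{\varepsilon^2BV[t]}{2(A+B)} .$$
Also $d_x=O(\varepsilon)$ and $d_y=2\varepsilon[y]+O(\varepsilon^2)$. The length of the ascent is at most $V[t]$ and at most $V^2/(2A)$, so $[y]^2\le V^3[t]/(2A)$. Letting $\varepsilon\to0$ in \eqref{eq:absorb} gives $D-2R\le2V^2(A^{-1}+B^{-1})$. That is, $D\le2\Lambda$, a contradiction.

\emph{Step 2: no peak or zero of $y$ follows an apex of the tail.} Let $t_a$ be the first apex of the tail, if there is one. After a reflection, $\theta$ rises from $0$ to $\pi$ up to $t_a$, and $Y:=y(t_a)>0$. Consider the tail for as long as $|\theta-\pi|\le1$ holds after $t_a$. By Step 1 and \eqref{eq:signs}, this portion meets no new peak. It consists at most of a $\sK^0$ arc, on which $\cos\theta\ge\frac12$, and two phases. Its length is thus at most $\ell:=1.05\Lambda$.

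Put $\delta:=Y/\ell\le1$. After $t_a$, and while $\theta\le\pi+\delta$, one has $y\ge Y-\ell\sin\delta>0$, so $\theta$ keeps increasing. Suppose it reaches $\pi+\delta$ at $t_b$. Keep the speed, and change the heading of the tail to
$$\tilde\theta:=\begin{cases}-(\theta-\delta)^+,&t\le t_a,\\ \delta-\pi,&t_a\le t\le t_b,\\ \theta-2\pi,&t\ge t_b .\end{cases}$$
This is continuous, turns no faster than $\theta$, and preserves the end velocities. Before $t_a$, $\cos\tilde\theta\ge\cos\theta+\delta\sin\theta-\delta^2/2$, and afterwards $\cos\tilde\theta\ge\cos\theta$. Integration over arc-length gives
$$-\Delta I=d_x\ge\delta Y-\delta^2\ell/2=Y^2/(2\ell).$$
Moreover, $|\cos\tilde\theta-\cos\theta|\le\delta$, while $|\sin\tilde\theta-\sin\theta|$ is at most $2\sin\theta+\delta$ before $t_a$, and at most $\delta$ on $[t_a,t_b]$. Hence $d_x\le\ell$ and $|d_y|\le3Y$. Now \eqref{eq:absorb} gives $D\le10\ell+2R\le12.5\Lambda$, a contradiction. Thus $y>0$ and $\cos\theta<0$ from $t_a$ onwards.

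By the two steps and Lemma~\ref{lem:pass}, the tail has no new peak, and $y$ vanishes only on an initial part of it. Once it starts to turn, it therefore keeps turning the same way. A valley can occur only after that, since $y\ne0$ at valleys. The tail has type $\sK^0\sK^-\sK^+$ or $\sS^-\sK^-\sK^+$, with some arcs possibly absent.
\end{proof}

\section{An example requiring seven arcs}
In the following instance the vehicle must turn around twice. It shows that the number of arcs in \eqref{eq:word} cannot be reduced, however distant the endpoints.
\begin{proposition}\label{prop:seven}
Let $A=B=V=1$, $C=\frac12$, $z_0=z_1=-1$, $p_0=0$ and $p_1=d$. For all sufficiently large real $d$, no solution of Problem~\ref{prob:main} consists of fewer than seven arcs.
\end{proposition}
\begin{proof}
Take $h=1$ in \eqref{eq:I}. Reversing along the real axis through a stop contributes $2$ to $I$, so every solution has $I=T-d\le4$. Suppose that solutions with at most six maximal arcs exist for a sequence $d\to\infty$. Arcs other than cruises have bounded duration, so some cruise has length tending to infinity, and heading tending to zero. It has at most two arcs on one side, and by time reversal this side may be taken to be the tail. These arcs have bounded duration, since the first is not a cruise and the last ends with heading $\pi$.

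A subsequence of the tails converges, after translation, to a motion from velocity $1$ to velocity $-1$ with at most two arcs. This limit minimises $I$ among all motions with those end velocities. Indeed, a better one, preceded by a short $\sK^0$ arc to match the heading of the cruise, would contradict Lemma~\ref{lem:absorb} for large $d$.

If the limit has $v\equiv1$, then $I\ge2\pi>2$. So it brakes to some speed $v_m$, and accelerates back to $1$. Turning through $\pi$ requires $v_m\le e^{-\pi}$. For this speed profile,
$$\cos\theta(t)\le\cos\Big(\big(\pi-\textstyle\int_t^TC/v\big)^+\Big).$$
Hence $I$ is least only when the motion runs straight and then turns through $\pi$ at the full rate. If $v_m<e^{-2\pi}$, this takes three arcs, of type $\sS^-\sS^+\sK^+$. Otherwise $v_m=e^{2\beta-2\pi}$, where $\beta\in[0,\pi/2]$ is the angle turned while braking, and the turn begins at speed $v_e=e^{4\beta-2\pi}$. The type is $\sS^-\sK^-\sK^+$, with an arc absent only if $\beta\in\{0,\pi/2\}$. By \eqref{eq:arc},
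\begin{align*}
I(\beta)&=2(1-v_m)-\tfrac1{34}(1-v_e^2)+\tfrac{16}{17}v_m^2\cos\beta,\\
I'(\beta)&=-4v_m+\tfrac4{17}v_e^2+\tfrac{16}{17}v_m^2(4\cos\beta-\sin\beta).
\end{align*}
Therefore
$$I'(0)=-4e^{-2\pi}+4e^{-4\pi}<0,\qquad I'(\tfrac\pi2)=\tfrac4{17}-4e^{-\pi}-\tfrac{16}{17}e^{-2\pi}>0.06 .$$
Neither end of the range minimises $I$, which is a contradiction.
\end{proof}

\section{Conclusion}
Problem~\ref{prob:main} asks for the fastest motion between two states of the obstacle-free plane, under the constant kinematic limits of \cite{scm}, when the path is free as well as the speed. Theorem~\ref{thm:main} shows that segments of monotone or constant curvature lose no optimality, identifies the segments needed, and bounds their number uniformly. For each sequence of arc types and turning directions, only the durations and one angle per stop remain to be chosen, and \eqref{eq:arc} gives the endpoint in closed form. For distant endpoints, Theorem~\ref{thm:far} fixes the order of the arcs, and Proposition~\ref{prop:seven} shows that their number is sharp. For nearby endpoints, the optimal sequences have not been classified. The least constant that can replace 24 in Theorem~\ref{thm:main} is at least seven, and its exact value remains open.

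\end{document}
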